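# When Markov Types Suffice: A Dichotomy for Common-Payoff Markov Games of Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov game of incomplete information (MGII), as long as everyone acts on current signals and public history, a player's older signals tell it nothing more about the present. This property is the usual reason for discarding old signals and solving a fully observable game on public beliefs. We show that, for common payoffs, the validity of this step depends on how many actions are hidden. If each transition hides the action of at most one player, nothing is lost, and finite-horizon planning is PSPACE-complete. In that case, an error $\delta$ in the property causes a loss bounded by a power of $\delta$, whatever the numbers of states, signals and actions. Once two players' actions are hidden, MGIIs can simulate every two-player common-payoff partially observable stochastic game, and planning is NEXP-complete. A two-date example also refutes two losslessness theorems in the literature.

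## Introduction

Mac Dermed, Isbell and Weiss (2011) introduced MGIIs to remove the main obstacle to solving partially observable stochastic games (POSGs), which is that private histories grow without bound. They let a player's latest signal serve as its type and convert the game into a stochastic game (SG) on public beliefs. They argue that equilibria of the SG are equilibria of the original game. For planning one also needs to know that the conversion keeps the best equilibria.

This is not clear even when all players share one reward. The Markov property says that each player's past is useless to that player alone. The conversion needs the pasts to be useless to the players together. We prove three results about this gap, all for common payoffs.

- **With at most one hidden action per transition, the conversion is exact** for any number of players (Theorem 6). Signals may be correlated, and actions may reveal them. The result is stable under errors in the Markov property, with constants independent of the size of the game.
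- **With two hidden actions, the Markov property does not make planning easier.** Every common-payoff POSG with at least two players can be compiled in polynomial time into an MGII with hidden actions and the same value, up to discounting (Theorem 1). The MGII has a single public belief at all dates when actions matter.
- **The exact condition for discarding signals is Bell locality** of the time-reversed signal process (Proposition 2). The Markov property supplies only the weaker no-signalling condition. Our main technical step shows that no-signalling implies locality if it survives everything the players can publicly reveal.

## Background: Multi-agent Models

All state, signal and action sets are finite. We write $d(p,q)=\frac12\|p-q\|_1$, and "within $\epsilon$" refers to this distance. Players maximize
$$\mathbb E\sum_{t=1}^{H}\gamma^{t-1}R_t,$$
where $0<\gamma\le1$, and $\gamma<1$ if $H=\infty$.

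### Partially Observable Stochastic Games

A common-payoff POSG consists of:

- players $1,\dots,n$, with joint actions $A=\prod_iA_i$, where $|A_i|\ge2$;
- hidden states $Q$ and an initial distribution on them;
- joint observations $O=\prod_iO_i$;
- a transition function $P:Q\times A\to\Delta(Q\times O)$;
- a reward $R:Q\times A\to\mathbb R$.

A player sees only its own actions and observations. The *value* $V$ is the largest utility of any policy profile. Shared randomness cannot increase it, and an optimal profile is an equilibrium. So $V$ is the best point of the achievable set, for Nash equilibria and for equilibria correlated by a shared random variable.

With the horizon in unary and $\gamma=1$, deciding whether $V$ reaches a threshold is PSPACE-complete for one player (Papadimitriou and Tsitsiklis 1987) and NEXP-complete for two (Bernstein et al. 2002).

### Types and Beliefs

Once players are restricted to given types, the best profile can be found by dynamic programming on public beliefs (Nayyar, Mahajan and Teneketzis 2013; MacDermed and Isbell 2013). The question is what the restriction costs.

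Mahajan (2013) shows that it costs nothing when actions are public and private states evolve conditionally independently. Tang, Subramanian and Teneketzis (2024) show that *mutually sufficient* types support some equilibrium. To preserve all equilibrium payoffs they require *unilaterally sufficient* types, for which a player's discarded information is conditionally independent of the state and of everyone else's information. The truncation guarantee of Sang and Maheshwari (2026) concerns unilateral deviations.

Tavafoghi, Ouyang and Teneketzis (2018) state that a general Markov-type condition, *sufficient private information*, preserves global optimality. Kao and Subramanian (2022) state a version with error bounds. Our example below contradicts both statements, as given in the arXiv versions cited.

### Bayesian Games

Consider a single decision in which player $i$ sees a new signal $Y_i$ and an old signal $X_i$. Write $X=(X_1,\dots,X_n)$ and $Y=(Y_0,\dots,Y_n)$, where no player sees $Y_0$.

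**Definition.** A law $\mu$ of $(X,Y)$ is *local* if it can be generated by setting $X_i=\phi_i(Y_i,\omega)$ for every $i$, with $\omega$ independent of $Y$.

Under a local law, $X_i$ is independent of $Y$ given $Y_i$. This *no-signalling* condition is strictly weaker than locality (Bell 1964; Popescu and Rohrlich 1994). Lehrer, Rosenberg and Shmaya (2010) developed the distinction for static common-payoff games. Throughout, correlation means a shared random variable such as $\omega$, and not a general no-signalling device.

We use *correlated sampling* (Kleinberg and Tardos 2002; Holenstein 2009). On any finite set there are a random seed $\omega$ and a map $\Phi$ such that $\Phi(p,\omega)$ has law $p$ for every distribution $p$, and
$$\Pr[\Phi(p,\omega)\ne\Phi(q,\omega)]\le2\,d(p,q). \tag{1}$$

## Markov Games of Incomplete Information (MGIIs)

The model consists of:

- players $1,\dots,n$, each with at least two actions, and a player $0$, nature, with one;
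- public states $S$;
- joint private signals $O=\prod_{i=0}^nO_i$;
- a transition function $P:S\times O\times A\to\Delta(S\times O)$;
- a common reward $R:S\times O\times A\to\mathbb R$;
- an initial distribution $\tau_1$ on $S\times O$.

The public history is $h_t=(s_1,\dots,s_t)$. A player's private history lists its own signals and past actions. A *Markov policy* chooses an action, possibly at random, from $h_t$ and the player's current signal. Let $V_M$ be the best utility of a Markov profile.

**Definition.** The game is *$\delta$-Markov* if the following holds under every Markov profile. For each player $i\ge1$ and each pair of public and private histories of positive probability, the law of $o_t$ given both histories is within $\delta$ of its law given $(h_t,o_{i,t})$. The case $\delta=0$ is the *Markov property*, and a game that has it is an MGII.

Mac Dermed et al. impose a one-step condition on $P$ in order to conclude that the latest signal is the only useful private information. We take that conclusion as the definition, in the form used by Tang et al. (2024, Lemma 1).

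Actions are public only as far as the states reveal them.

**Definition.** A transition $(s,s')$ *hides* player $i$ if it is possible under two different actions of $i$, each combined with some joint signal and some actions of the others.

The conversion of Mac Dermed et al. treats the joint action as public, so that nobody is hidden. They also show that MGIIs without the Markov property can represent every POSG. For common payoffs and hidden actions, the Markov property can be kept.

**Theorem 1.** *Let $G$ be a common-payoff POSG with $n\ge2$ players, rewards in $[0,1]$, horizon $H$ and discount factor $\gamma^2$. One can construct in polynomial time an MGII $G'$ with the same players plus nature, hidden actions, horizon $2H$ and discount factor $\gamma$, such that*
$$V(G')=\gamma V(G),\qquad V_M(G')<0.$$
*The public belief in $G'$ is the same at every date when actions matter.*

*Proof.* We encrypt the state and leave the keys only in the players' memories. To keep the players honest, we use the manipulation detection code of Cramer et al. (2008).

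Let $p$ be the least prime with $p\ge\max(|Q|,5)$, and identify $Q$ with a subset of $\mathbb F_p$. A *codeword for $q$* is a triple $(q,r,r^3+qr)$ with $r\in\mathbb F_p$. Adding a fixed $\Delta\in\mathbb F_p^3\setminus\{0\}$ gives another codeword only if
$$(r+\Delta_2)^3+(q+\Delta_1)(r+\Delta_2)-r^3-qr-\Delta_3=0.$$
As a polynomial in $r$, the left side has degree two if $\Delta_2\ne0$, has degree one if $\Delta_2=0\ne\Delta_1$, and is otherwise a nonzero constant. For uniform $r$, the change therefore goes undetected with probability at most $2/5$.

Choose an integer $K\ge\sum_{t\le H}\gamma^{2(t-1)}$. The public states are *deal*, *act* and *halt*. Each round of $G$ becomes a deal date followed by an act date.

- *Deal.* A state $q$ and observations $o_i$ of $G$ have just been drawn. Draw $r\in\mathbb F_p$ and keys $k_1,k_2\in\mathbb F_p^3$ independently and uniformly. Put $c=(q,r,r^3+qr)+k_1+k_2$. Player $i$'s signal consists of $o_i$, its own preceding action, and $k_i$ if $i\le2$. In the first round the observation and action are blank. Nature's signal is $c$ together with a copy of the other signals. Actions are ignored and the reward is zero.
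- *Act.* Nature's signal is $c$, and all other signals are blank. Each player chooses $a_i\in A_i$, and players 1 and 2 also name keys $k_1',k_2'$. If $c-k_1'-k_2'$ is a codeword for some $\hat q$, the reward is $R(\hat q,a)$ and the next deal draws from $P(\cdot\mid\hat q,a)$. Otherwise the reward is $-K$ and the game halts.
- *Halt.* Signals are blank and rewards are zero forever.

*The Markov property.* At an act date, $c$ contains a fresh key that player $i$ has not seen. So $c$ is uniform given the public history and $i$'s private history. This proves the property at act dates, and also the claim about the public belief.

Under a Markov profile, the actions at an act date are drawn using only the public history. Given that history, the pair consisting of $c$ and the joint action is thus independent of $i$'s private history so far. The same is then true of the next state and joint signal. By the following deal date, $i$'s private history has gained only an action and a signal, and the signal contains the action. This proves the property at deal dates. It holds for nature too, which always knows the joint signal.

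*The value.* Players who return their true keys reproduce $G$, so $V(G')\ge\gamma V(G)$.

Conversely, take any profile in $G'$. The players can imitate it in $G$ by drawing their keys privately and acting as if the game never halts. Couple the two games up to the first round in which $\Delta=k_1+k_2-k_1'-k_2'$ is nonzero. Earlier rewards agree. No player has seen anything that depends on that round's $r$, so $r$ is still uniform given the earlier play, $q$ and $\Delta$. The expected remaining reward in $G'$, discounted to that date, is at most $\frac25K-\frac35K<0$. In $G$ it is nonnegative. Hence $V(G')\le\gamma V(G)$.

Finally, under a Markov profile $c-k_1'-k_2'$ is uniform. It is a codeword with probability $|Q|/p^2\le1/5$. Every act date that is reached has negative expected reward, so $V_M(G')<0$. ∎

## Solving an MGII

The best Markov profile is found by solving a fully observable game. Its states are pairs $(s,\tau)$, where $\tau$ is an unnormalized distribution on $O$. Its actions are *prescriptions* $\pi=(\pi_i:O_i\to A_i)_i$. Write
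$$\tau^{\pi,s'}(o')=\sum_o\tau(o)P(s',o'\mid s,o,\pi(o)).$$
The recursion is
$$V_t(s,\tau)=\max_\pi\Big[\sum_o\tau(o)R(s,o,\pi(o))+\gamma\sum_{s'}V_{t+1}(s',\tau^{\pi,s'})\Big], \tag{2}$$
with $V_{H+1}=0$, taking limits if $H=\infty$. A pure Markov profile is a choice of one prescription for each public history, and a randomized one is a mixture of pure ones. So $V_M=\sum_sV_1(s,\tau_1(s,\cdot))$.

To compare $V_M$ with $V$, we run the signals backward. Fix a pure Markov profile and a public history $h_{t+1}$ of positive probability. The associated *backward law* is the conditional law, given $h_{t+1}$, of
$$X=(o_{1,t},\dots,o_{n,t}),\qquad Y=o_{t+1}.$$
The Markov property makes every backward law no-signalling. The next proposition shows that the conversion needs locality. It is a dynamic form of the simulation and separation arguments of Lehrer et al. (2010), and it does not assume the Markov property.

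**Proposition 2.**

*(a) If rewards lie in $[0,1]$ and every backward law is within $\epsilon$ of a local law, then*
$$V-V_M\le\epsilon\sum_{t=1}^H(t-1)\gamma^{t-1}.$$

*(b) If a backward law at $h_{t+1}$ is not local, then $V_M<V$ in some common-payoff game with the same first $t$ transitions. That game ends with one decision at date $t+1$, and its rewards may depend on the public history.*

*Proof.* (a) Call a pure profile *$t$-Markov* if its decisions up to date $t$ are Markov and no later decision uses a signal from before date $t$. Every pure profile is $1$-Markov.

Take a $t$-Markov profile and condition on $h_{t+1}$. The expected reward from date $t+1$ onward is $\mathbb E\,U(X,Y)$ under a backward law, for a function $U$ with values in $[0,\Lambda_t]$, where $\Lambda_t=\sum_{u=t+1}^H\gamma^{u-1}$. Here $X$ enters only as an input to the players' later decisions.

Compare the backward law with a nearby local law, generated by maps $\phi_i$ and a seed $\omega$. (Throughout, a nearby local law is required to have the same $Y$-marginal.) Some fixed $\omega$ then satisfies
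$$\mathbb E\,U\big((\phi_i(Y_i,\omega))_i,\,Y\big)\ge\mathbb E\,U(X,Y)-\epsilon\Lambda_t.$$
Let each player use $\phi_i(o_{i,t+1},\omega)$ in place of $o_{i,t}$ in all decisions after date $t$. Doing this at every $h_{t+1}$ gives a $(t+1)$-Markov profile and costs at most $\epsilon\Lambda_t$.

Start from an optimal pure profile and repeat. The total cost is at most $\epsilon\sum_t\Lambda_t$, which is the stated bound. If $H=\infty$, each decision changes only finitely often, and the utilities converge because $\gamma<1$.

(b) Let $\mu$ be the law in question, arising under the profile $\sigma$. The local laws with its $Y$-marginal form a polytope. So some function $u$ satisfies
$$\mathbb E_\mu u(X,Y)>\max_{\phi_1,\dots,\phi_n}\mathbb E_\mu u\big((\phi_i(Y_i))_i,\,Y\big).$$
At date $t+1$, let each player name an element $a_i\in O_i$. Pay $u(a,Y)$ at $h_{t+1}$ and zero elsewhere. At earlier dates, charge a penalty for any action that differs from $\sigma$.

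There are finitely many pure profiles, so a large enough penalty rules out all those that differ from $\sigma$ with positive probability. Among the rest, naming the previous signal beats every Markov decision. ∎

## Example: Forgotten Parity

This example places the box of Popescu and Rohrlich (1994) in the players' past. There are two players and two dates. Nature has no signal, and actions are binary, hidden and without effect on the signals.

The date-2 signals $Y_1,Y_2$ are independent fair bits. The date-1 signals are a further independent fair bit $X_1$ and
$$X_2=X_1\oplus Y_1Y_2.$$
This joint law determines the initial distribution and the transition function. The only reward comes at date 2. It is 1 if $a_1\oplus a_2=Y_1Y_2$, and 0 otherwise.

Each $X_i$ on its own is independent of $(Y_1,Y_2)$. The Markov property therefore holds, even under non-Markov profiles. Playing $a_i=X_i$ always wins. A pure Markov profile cannot win on all four values of $(Y_1,Y_2)$, because adding the four equations modulo 2 gives $0=1$ (Clauser et al. 1969). Hence
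$$V=1,\qquad V_M=3/4.$$

In this game the current signal is updated recursively, and the current joint signal determines the reward and the law of the next one. Each player's past is also independent of the current joint signal. These facts give conditions (i)–(iv) of Tavafoghi et al. (2018, Definition 2), and conditions (ASPS1)–(ASPS3) of Kao and Subramanian (2022) with zero error. Both papers' losslessness claims would give $V_M=V$.

If player 1's first action were public, it could announce $X_1$. The old signal $X_2$ would then reveal $Y_1Y_2$, and the Markov property would fail. We now show that nonlocal backward laws are always exposed in this way.

## Converting an MGII into an SG

A public action multiplies the probability of each old signal by a likelihood that the player chooses. Given a law $\mu$ and nonnegative weight functions $\lambda_k$ on some of its coordinates, let $\mu_\lambda$ be proportional to $\mu\prod_k\lambda_k$. We consider only weights for which the total mass is positive.

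The first lemma is algebraic. It is a version of the principle that entanglement can be localized by product projections (Popescu and Rohrlich 1992; Gachechiladze and Gühne 2017).

For a finite complex array $W(i_1,\dots,i_{m+2})$ and variables $\theta_{k,i}$, define the matrix
$$W_\theta(i,i')=\sum_{i_1,\dots,i_m}W(i_1,\dots,i_m,i,i')\prod_{k=1}^m\theta_{k,i_k}.$$
For $B\subseteq\{1,\dots,m\}$, let $\bar B$ be its complement.

**Lemma 3.** *If all $2\times2$ minors of $W_\theta$ vanish identically, then there are a set $B$ and arrays $f,g$ with*
$$W(i_1,\dots,i_{m+2})=f(i_B,i_{m+1})\,g(i_{\bar B},i_{m+2}).$$

*Proof.* Assume $W\ne0$. Divide a nonzero column of $W_\theta$ by the greatest common divisor of its entries in $\mathbb C[\theta]$, and call the result $F$. Every column is $F$ times a rational function. That function is a polynomial, because the entries of $F$ have no common factor. Thus $W_\theta(i,i')=F_iG_{i'}$ for polynomials $F_i,G_{i'}$.

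A nonzero entry of $W_\theta$ is homogeneous of degree one in each group of variables $\theta_{k,\cdot}$. Its two factors are therefore homogeneous in that group, with degrees summing to one. This holds for every pair of nonzero $F_i$ and $G_{i'}$, so all nonzero $F_i$ have the same degree in the group. Let $B$ be the set of $k$ for which this degree is one, and compare coefficients. ∎

We need a stable version whose constants do not depend on the alphabet sizes. We obtain it by sampling an array of bounded size.

**Lemma 4.** *For every $m\ge0$ there are $C,\alpha>0$ with the following property. Let $\mu$ be a law of $(Z_1,\dots,Z_{m+2})$ on arbitrary finite sets. Suppose that for all weights $\lambda_1,\dots,\lambda_m$, the law of $(Z_{m+1},Z_{m+2})$ under $\mu_\lambda$ is within $\delta$ of the product of its marginals. Then for some $B$, the law $\mu$ is within $C\delta^\alpha$ of the product of its marginals on $(Z_B,Z_{m+1})$ and $(Z_{\bar B},Z_{m+2})$.*

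*Proof.* Assume $\delta\le1$. Below, $C$ denotes constants depending only on $m$.

*Step 1: a small random array.* Put $L=2^m$ and draw independent samples $z^1,\dots,z^{2L}$ from $\mu$. Define
$$w_k^i=\frac1{\mu(z^i_k\mid z^i_{<k})},\qquad W(i_1,\dots,i_{m+2})=\mu\big(z_1^{i_1},\dots,z_{m+2}^{i_{m+2}}\big)\prod_{k=1}^{m+2}w_k^{i_k}.$$
By the chain rule, $W(i,\dots,i)=1$.

Let $\mathcal F_{k-1}$ denote the first $k-1$ coordinates of all the samples. For any nonnegative function $\psi$ determined by $\mathcal F_{k-1}$,
$$\mathbb E\big[w^i_k\,\psi(z^i_k)\mid\mathcal F_{k-1}\big]\le\sum_z\psi(z). \tag{3}$$
Applying (3) for $k=m+2,\dots,1$ shows that every entry of $W$ has expectation at most one.

*Step 2: the minors of $W_\theta$ are small.* Let $\Theta$ be the finite grid on which every $\theta_{k,i}$ lies in $\{1,2,3\}$. For $\theta\in\Theta$, set
$$\lambda_k(z)=\sum_i\theta_{k,i}\,w^i_k\,\mathbf 1[z^i_k=z],\qquad M_\theta(x,y)=\sum_{z_1,\dots,z_m}\mu(z_1,\dots,z_m,x,y)\prod_{k\le m}\lambda_k(z_k).$$
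Then
$$W_\theta(i,i')=w^i_{m+1}\,w^{i'}_{m+2}\,M_\theta\big(z^i_{m+1},z^{i'}_{m+2}\big).$$

The matrix $M_\theta$ is determined by $\mathcal F_m$ and has positive mass. By (3), $\mathbb E\|M_\theta\|_1\le(6L)^m$, where the norm is entrywise. By hypothesis, $M_\theta$ is a rank-one matrix plus an error of norm at most $2\delta\|M_\theta\|_1$. Substituting this decomposition and using (3) for $k=m+2,m+1$, we find that $W_\theta$ is a matrix of rank at most one plus an error $D_\theta$ with $\mathbb E|D_\theta(i,i')|\le C\delta$.

Put $e=\sum_{\theta\in\Theta}\|D_\theta\|_1$ and $b=e+\|W\|_1$. Then $\mathbb Ee\le C\delta$ and $\mathbb Eb\le C$. Every $2\times2$ minor of every $W_\theta$ with $\theta\in\Theta$ has absolute value at most $Ceb$.

*Step 3: some split nearly holds.* Assign to each of the $L$ sets $B$ its own pair $(i,i')$ of sample indices, with all pairs disjoint. Let $I_B$ be the index tuple equal to $i$ on $B\cup\{m+1\}$ and to $i'$ elsewhere. Let $I_B'$ be the tuple with $i$ and $i'$ exchanged. Define
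$$\Delta_B=W(i,\dots,i)\,W(i',\dots,i')-W(I_B)\,W(I_B').$$

Regard these expressions, for the moment, as polynomials in the entries of an arbitrary complex array. The minors of $W_\theta$ have degree at most two in each variable $\theta_{k,i}$. If they vanish on $\Theta$, they vanish identically, and Lemma 3 gives $\Delta_B=0$ for some $B$.

By Hilbert's Nullstellensatz, some power $(\prod_B\Delta_B)^\nu$ lies in the ideal generated by the minors at points of $\Theta$. These minors are quadratic forms in $W$, so their multipliers can be taken homogeneous of degree $2L\nu-2$. The resulting identity depends only on $m$. For our random array it gives
$$\prod_B|\Delta_B|^\nu\le C\,e\,b^{2L\nu-1}.$$

Raise this to the power $\kappa=1/(2L\nu)$ and take expectations. The $\Delta_B$ are independent, since they use disjoint samples. Hölder's inequality gives
$$\prod_B\mathbb E|\Delta_B|^{1/(2L)}\le C(\mathbb Ee)^\kappa(\mathbb Eb)^{1-\kappa}\le C\delta^\kappa.$$
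So some $B$ satisfies $\mathbb E|\Delta_B|^{1/(2L)}\le C\delta^{\kappa/L}$.

*Step 4: back to $\mu$.* Let $z,z'$ be the two samples assigned to this $B$. Let $u,u'$ result from exchanging their coordinates in $\bar B\cup\{m+2\}$. Then
$$\Delta_B=1-\frac{\mu(u)\mu(u')}{\mu(z)\mu(z')}\le1.$$
The distance between the laws of $(z,z')$ and $(u,u')$ equals $\mathbb E\max(\Delta_B,0)$, which is at most $\mathbb E|\Delta_B|^{1/(2L)}$. The law of $z$ is $\mu$, and the law of $u$ is the product of marginals in the statement. Take $\alpha=\kappa/L$. ∎

The next lemma turns these splits into a local simulation. Each player finds a group of old signals, including its own, that it can generate using only its new signal.

**Lemma 5.** *Let $\mu$ be a law of $(X,Y)$. Suppose that for every $j$, all weights on $X_1,\dots,X_{j-1}$, and every $y_j$ of positive $\mu_\lambda$-probability, the law $\mu_\lambda(X_j,Y\mid Y_j=y_j)$ is within $\delta\le1$ of the product of its marginals. Then $\mu$ is within $\epsilon_n(\delta)$ of a local law with the same $Y$-marginal, where*
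$$\epsilon_n(\delta)=C_n\delta^{\alpha_n}$$
*and $C_n,\alpha_n>0$ depend only on $n$. One can take $\epsilon_2(\delta)=84\delta$.*

*Proof.* Let $\omega_1,\dots,\omega_n$ be independent seeds for (1), independent of $Y$. Generate $X$ in order by
$$X_k=\Phi\big(\mu(X_k=\cdot\mid X_{<k},Y),\,\omega_k\big).$$
Then $(X,Y)$ has law $\mu$. It suffices to let each player $j$ guess $X_j$ from $Y_j$ and the seeds, with total error probability at most $\epsilon_n(\delta)$.

Condition on $Y_j=y_j$ and apply Lemma 4 to $(X_1,\dots,X_j,Y)$. It gives a set $J\subseteq\{1,\dots,j\}$ that contains $j$ and depends only on $y_j$. The conditional law is within $\eta=C\delta^\alpha$ of a product in which $X_J$ has its true marginal $f$ and is independent of the remaining variables. We choose $C,\alpha$ to work for all $j\le n$.

Player $j$ samples the coordinates in $J$ in increasing order from $f$, using the seed $\omega_k$ for coordinate $k$. Its guess is coordinate $j$.

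If two joint laws are within $\eta$, the expected distance between their corresponding conditional laws is at most $2\eta$. So for $k\in J$,
$$\mathbb E\,d\Big(\mu(X_k=\cdot\mid X_{<k},Y),\ f(X_k=\cdot\mid X_{J\cap\{1,\dots,k-1\}})\Big)\le2\eta.$$
By (1), the probability that the player's first disagreement with $X_J$ occurs at $k$ is at most $4\eta$. Summing over $k$ and $j$ bounds the total error by $4n^2\eta$.

*The case $n=2$.* Player 1 guesses $\Phi(\mu(X_1=\cdot\mid Y_1),\omega_1)$, and errs with probability at most $2\delta$.

For player 2, condition on $Y_2=y_2$. For each possible value $x$ of $X_1$, let $f_x$ and $g_x$ be the conditional laws of $X_2$ and $Y$. A weight supported on $x$ shows that the conditional law of $(X_2,Y)$ is within $\delta$ of $f_x\otimes g_x$. Now use a weight that gives $x$ and $x'$ probability one half each. Since
$$\frac{f_x\otimes g_x+f_{x'}\otimes g_{x'}}2-\frac{f_x+f_{x'}}2\otimes\frac{g_x+g_{x'}}2=\frac{(f_x-f_{x'})\otimes(g_x-g_{x'})}4,$$
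we obtain
$$d(f_x,f_{x'})\,d(g_x,g_{x'})\le4\delta.$$

Let $D_f$ and $D_g$ be the diameters of the two families. If $D_f>0$, choose $a,a'$ with $d(f_a,f_{a'})=D_f$. Each $f_x$ is at least $D_f/2$ from one of these two laws. Hence each $g_x$ is within $8\delta/D_f$ of $g_a$ or $g_{a'}$, while $d(g_a,g_{a'})\le4\delta/D_f$. In all cases, $D_fD_g\le20\delta$.

Player 2 computes $X_1'=\Phi(\mu(X_1=\cdot\mid y_2),\omega_1)$ and guesses $\Phi(f_{X_1'},\omega_2)$. The conditional law of $(X_1,Y)$ is within $D_g$ of the product of its marginals, so $\Pr[X_1'\ne X_1]\le2D_g$. By (1), the guess is wrong with probability at most $2(\delta+2D_gD_f)\le82\delta$. The total is $84\delta$. ∎

**Theorem 6.** *Consider a $\delta$-Markov game with $n$ players besides nature and a common reward in $[0,1]$. If every transition hides at most one player, then*
$$V-V_M\le\epsilon_n(\delta)\sum_{t=1}^H(t-1)\gamma^{t-1}.$$
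*In particular, under the Markov property the conversion (2) is exact.*

The sum equals $H(H-1)/2$ when $\gamma=1$, and $\gamma/(1-\gamma)^2$ when $H=\infty$.

*Proof.* Let $\mu$ be the backward law of a pure Markov profile $\sigma$ at $h_{t+1}$. Renumber the players so that $(s_t,s_{t+1})$ hides none of $1,\dots,n-1$. Each such player $k$ has exactly one action $a_k$ compatible with this transition.

Take weights $\lambda_1,\dots,\lambda_{n-1}$, scaled to lie in $[0,1]$. Change $\sigma$ at $h_t$ only. When player $k$ has signal $x$ and $\sigma$ prescribes $a_k$, let it play $a_k$ with probability $\lambda_k(x)$, and some other action otherwise.

The new profile is Markov, and its law of $(X,Y)$ given $h_{t+1}$ is exactly $\mu_\lambda$. Apply the $\delta$-Markov condition at date $t+1$, and average over the rest of player $j$'s private history. This gives
$$d\big(\mu_\lambda(Y=\cdot\mid x_j,y_j),\ \mu_\lambda(Y=\cdot\mid y_j)\big)\le\delta$$
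for every $j$ and every $(x_j,y_j)$ of positive probability. So Lemma 5 applies to every backward law, and Proposition 2(a) gives the bound. ∎

If the players have different rewards, the exact case applies to every linear combination of them, after rescaling. Under the same assumptions, Markov policies with shared randomness therefore attain every feasible utility vector.

**Corollary 7.** *Consider explicitly given rational common-payoff games that are promised to have the Markov property, with $\gamma=1$ and $H$ in unary. Deciding whether $V$ reaches a given threshold is:*

- *PSPACE-complete if every transition hides at most one player;*
- *NEXP-complete if transitions may hide two players, even with only two players besides nature.*

*Proof.* In the first case $V=V_M$ by Theorem 6. Evaluate (2) depth first. The recursion has depth $H$, and each level stores one prescription and polynomially many rational numbers of polynomial length. For hardness, represent a one-player POSG by giving nature the hidden state and making the player's action and observation public. The Markov property is then immediate.

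In the second case, a pure profile can be guessed and evaluated in exponential time. Hardness follows from Theorem 1 and the theorem of Bernstein et al. (2002), after scaling rewards to $[0,1]$. ∎

## Conclusion

For common payoffs, the conversion proposed by Mac Dermed, Isbell and Weiss is exact under the Markov property whenever at most one action is hidden at a time. Public actions force the property to survive every reweighting of the old signals, and this makes the past reproducible from shared randomness. With two hidden actions, players can keep essential information in their joint memory, and planning is as hard as in a general POSG.

Two questions remain. Our exponent $\alpha_n$ for $n\ge3$ comes from the Nullstellensatz, and we do not know whether the error can be made linear in $\delta$. For general-sum games we have shown that feasible utilities are preserved, but we have not determined which equilibrium utilities are.

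## References

Bell, J. S. 1964. On the Einstein Podolsky Rosen paradox. *Physics* 1(3).

Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27(4).

Clauser, J. F.; Horne, M. A.; Shimony, A.; and Holt, R. A. 1969. Proposed experiment to test local hidden-variable theories. *Physical Review Letters* 23(15).

Cramer, R.; Dodis, Y.; Fehr, S.; Padró, C.; and Wichs, D. 2008. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. In *EUROCRYPT*.

Gachechiladze, M., and Gühne, O. 2017. Completing the proof of "Generic quantum nonlocality". *Physics Letters A* 381.

Holenstein, T. 2009. Parallel repetition: Simplification and the no-signaling case. *Theory of Computing* 5.

Kao, H., and Subramanian, V. 2022. Common information based approximate state representations in multi-agent reinforcement learning. In *AISTATS*. arXiv:2110.12603.

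Kleinberg, J., and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49(5).

Lehrer, E.; Rosenberg, D.; and Shmaya, E. 2010. Signaling and mediation in games with common interests. *Games and Economic Behavior* 68(2).

Mac Dermed, L.; Isbell, C. L.; and Weiss, L. 2011. Markov games of incomplete information for multi-agent reinforcement learning. In *AAAI Workshops*.

MacDermed, L., and Isbell, C. L. 2013. Point based value iteration with optimal belief compression for Dec-POMDPs. In *NIPS*.

Mahajan, A. 2013. Optimal decentralized control of coupled subsystems with control sharing. *IEEE Transactions on Automatic Control* 58(9).

Nayyar, A.; Mahajan, A.; and Teneketzis, D. 2013. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Transactions on Automatic Control* 58(7).

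Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

Popescu, S., and Rohrlich, D. 1992. Generic quantum nonlocality. *Physics Letters A* 166.

Popescu, S., and Rohrlich, D. 1994. Quantum nonlocality as an axiom. *Foundations of Physics* 24(3).

Sang, L., and Maheshwari, C. 2026. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131.

Tang, D.; Subramanian, V.; and Teneketzis, D. 2024. Information compression in dynamic games. arXiv:2407.12318.

Tavafoghi, H.; Ouyang, Y.; and Teneketzis, D. 2018. A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents. arXiv:1812.01130.
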